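# BM3D Frames and the Images They Make Sparse

Claude

*Autonomous unpublished manuscript*

**Abstract**—The BM3D frames of Danielyan, Katkovnik and Egiazarian [1] are built by block matching on a pilot image and then serve as a sparsity prior for other images. We ask which images this prior favors, and answer the question for a broad class of random pilots with dependent and nonstationary pixels. Up to logarithmic factors and a small additive term, the $l_1$-norm of the interblock coefficients of an image equals the cost of approximating it by a slowly varying, pixelwise tone mapping of the pilot. This holds for every fixed group size $K\ge4$ and for search windows ranging from polylogarithmic size to the whole image. Two consequences are proved. Under global search, the frame alone determines the pilot up to a monotone tone curve, in polynomial time and with nearly optimal accuracy. A frame built from the true image allows consistent restoration under any fixed blur and noise level, although no estimator based on the observation alone is consistent.

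## I. Introduction

We study the image model behind BM3D-based deblurring. An image $\mathbf y\in\mathbb R^N$ is observed as
$$\mathbf z=\mathbf A\mathbf y+\sigma\boldsymbol\varepsilon,\tag{1}$$
where $\mathbf A$ is a circular convolution and $\boldsymbol\varepsilon$ is standard white Gaussian noise. In [1], the block matching of [2] is applied to a *pilot* image $\mathbf u$, denoted there by $\mathbf y_{\rm init}$. The resulting groups define an analysis frame $\boldsymbol\Phi$, which is then kept fixed. The analysis and Nash equilibrium formulations of [1] both seek an image that fits (1) and has an approximately sparse spectrum in this frame.

For wavelet frames, the meaning of such a prior is understood: the $l_1$-norm of the coefficients approximates total variation or a related smoothness functional [3]. We look for the corresponding description of BM3D frames. Since matching compares whole blocks, one might expect the sparse images to include arbitrary smooth functions of the pilot's blocks. The class turns out to be much smaller.

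Our results concern three subjects: the sparse images, the information stored in the frame, and restoration with oracle frames.

First, we prove a two-sided estimate which identifies the interblock part of the prior with total variation on the bilateral grid [4] of the pilot. An image with small interblock coefficients depends on the pilot essentially only through the intensity of the same pixel.

Second, we show that the positions of the matched blocks, with no pixel values or distances, determine the pilot up to a monotone tone curve. For global search with $d$ pixels per block, the mean error is $N^{-1/d}$ up to logarithmic factors, and this rate is optimal.

Third, we prove that a convex analysis-type estimator is consistent for every fixed blur when the frame is built from the true image.

The closest earlier results treat patches as a point cloud. Nonlocal filters are related to diffusion in patch space in [5], and BM3D is related to convolution framelets in [6]. For independent points in $\mathbb R^d$, $d\ge3$, total variation on the $K$-nearest-neighbor graph converges to a $d$-dimensional total variation when $K\gg\log N$ [7]. That overlap strongly restricts patchwise sparse models was emphasized, for fixed dictionaries, in [8].

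Recovery from unweighted neighbor graphs is studied in [9], [10], with $K$ growing as a power of $N$. The rate $(\log N/N)^{1/d}$ is obtained in [11] from comparisons of all pairs of distances. The results of [10], [11] recover points up to a similarity transformation. Our recovery leaves a tone curve undetermined, but it needs only three matches per block and no independence or smoothness.

The proofs use four classical tools: first-moment bounds for expansion [12], decomposition into expanders [13], sprinkling [14], and ball growing [15]. We prove each in the form needed.

Section II defines the frame and the pilot model. The sparse images are characterized in Section III. Recovery of the pilot is treated in Section IV and oracle frames in Section V. Section VI discusses the scope of the results, and Section VII concludes. All proofs are in the Appendices.

## II. The BM3D Frame of a Pilot Image

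### A. Grouping and analysis operator

Pixels are indexed by $(\mathbb Z/n\mathbb Z)^2$, with $N=n^2$, and $|i-k|$ is the cyclic distance in the maximum norm. Fix the block side $b\ge2$ and the group size $K\ge4$, and put $d=b^2$. Let $\mathbf P_j$ extract the $b\times b$ block with upper-left corner $j$.

For a search radius $R\le n$, the *window* of $j$ is $\{k:|k-j|\le R\}$. Its size is of order $S=R^2$. The search is *global* if $R\ge n/2$. Every index $j$ has a group $J_j$, consisting of $j$ and the $K-1$ other indices $k$ of its window with the smallest $\|\mathbf P_k\mathbf u-\mathbf P_j\mathbf u\|_2$. Ties are broken by a fixed order.

The operator $\boldsymbol\Phi$ applies a separable orthonormal 3-D transform to each group. We assume that the interblock transform has a constant first row. The setting of [1], with $b=4$, $K=8$ and the Haar transform, is an example.

The constant row gives the spectrum of the mean block of the group. All remaining coefficients form the *interblock spectrum* $\boldsymbol\Phi_\perp\mathbf v$. In each group, their energy is the sum of squared deviations of the blocks from their mean. By equivalence of norms,
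$$\|\boldsymbol\Phi_\perp\mathbf v\|_1=\Theta\Big(\sum_j\sum_{k\in J_j}\|\mathbf P_k\mathbf v-\mathbf P_j\mathbf v\|_1\Big).\tag{2}$$

### B. Pilot model and scales

The pilot is a random vector with a density on $[0,1]^N$. For a fixed $\Lambda\ge1$, we assume that the conditional density of every pixel satisfies
$$\Lambda^{-1}\le p(u_i\mid u_k,\ k\ne i)\le\Lambda\quad\text{on }[0,1].\tag{3}$$
One example is an arbitrary image in $[0,1]^N$ plus Gaussian noise of fixed variance, conditioned to stay in that range. Another is any Markov random field on $[0,1]^N$ with uniformly bounded potentials of bounded range.

Define
$$\ell=\lceil8\ln N\rceil,\qquad 1/\rho=\lfloor(S/\ell^2)^{1/d}\rfloor,\qquad\delta=\rho\ell^{-11},\qquad m=S\rho .$$
Thus $\rho$ is $S^{-1/d}$ up to a logarithmic factor. It will bound the distance between matched blocks.

We write $X\lesssim Y$ if $X\le\ell^cY$, where $c$ depends only on $b$ and $K$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on all fixed parameters. Throughout, $N$ is sufficiently large and
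$$S\ge\ell^{c_0}.\tag{4}$$
The constant $c_0=c_0(b,K)$ is chosen last, so that $1/\rho$ and $m$ exceed all the fixed powers of $\ell$ in the proofs. In particular, $\ell^2\le S\rho^d\le2\ell^2$. "With high probability" means with probability $1-O(1/N)$, uniformly over (3).

## III. Characterization of the Sparse Images

### A. Local tone mappings

Cut both axes into arcs of lengths between $R/4$ and $R/2$, and call the resulting rectangles *tiles*. For global search, take the whole image as one tile. Cut $[0,1]$ into *bins* of length $\delta$.

A *cell* is the product of a tile and a bin. Two cells are *adjacent* if they have the same tile and consecutive bins, or the same bin and tiles with a common side.

A *table* $f$ assigns a number in $[0,1]$ to each cell. Let $f[\mathbf u]$ be the image whose $i$-th pixel is the value of $f$ on the cell containing $(i,u_i)$. Within each tile, this image is a tone curve applied to the pilot. Put
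$$E(\mathbf v)=\min_f\Big\{\|\mathbf v-f[\mathbf u]\|_1+m\sum_{C,C'\text{ adjacent}}|f(C)-f(C')|\Big\}.$$
This functional involves neither blocks nor matching.

**Proposition 1.** *With high probability, simultaneously for all $\mathbf v\in[0,1]^N$,*
$$\|\boldsymbol\Phi_\perp\mathbf v\|_1\ \lesssim\ E(\mathbf v)\ \lesssim\ \|\boldsymbol\Phi_\perp\mathbf v\|_1+\rho N.\tag{5}$$
*The pilot itself satisfies $\|\boldsymbol\Phi_\perp\mathbf u\|_1\le Kb\rho N$.*

See Appendix B for the proof.

Every image meeting the bound satisfied by the pilot is therefore within mean distance $\lesssim S^{-1/d}$ of a local tone mapping of the pilot. These mappings have only $\lesssim NS^{-1+1/d}$ parameters. Since $\|\boldsymbol\Phi_\perp\mathbf v\|_1\le b\sqrt K\,\|\boldsymbol\Phi_\perp\mathbf v\|_0$, the upper bound on $E$ also holds with the $l_0$-penalty.

The image $\mathbf v$ in (5) may depend on $\mathbf u$ and $\mathbf z$ in any way. In particular, it may be the output of a restoration algorithm.

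### B. The pixel graph

For every $j$ and $k\in J_j\setminus\{j\}$, join the upper-left pixels of the blocks $j$ and $k$, and also join their lower-right pixels. This defines a graph $G$ on the pixels.

We identify a region in position–intensity space with the set of pixels $i$ for which $(i,u_i)$ lies in it. A *domino* $Q$ is the union of two adjacent cells. Let $Q_k$ be the box obtained by enlarging $Q$ by $kR$ in position and by $k\rho$ in intensity. For a set $U$ of pixels, let $\partial_Q(U)$ count the edges of $G$ that lie within $Q_{3\ell}$ and have exactly one end in $U$.

**Proposition 2.** *With high probability, for every domino $Q$ and every set $U$,*
$$\min\{|Q\cap U|,|Q\setminus U|\}\lesssim\partial_Q(U)+m\rho.\tag{6}$$

The proof occupies Appendix A, and the other propositions are derived from this one.

A domino has $m$ pixels up to a logarithmic factor. Hence (6) says that its pixels are well connected, apart from a very small fraction, whatever their surrounding blocks look like. The reason is that the two blocks having a given pixel as opposite corners share no other pixel. They supply two nearly unrelated sets of neighbors with almost the same intensity.

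## IV. Recovery of the Pilot from the Frame

For global search, the cells form a single chain ordered by intensity. Proposition 2 suggests that, at large scales, $G$ looks like the intensity axis. The algorithm in Fig. 1 removes poorly connected pixels, finds an end of this axis, and measures distances from that end. Its parameters $L,t_1,t_2$ are powers of $\ell$, chosen in Appendix B.

> **input:** the groups $J_j$
>
> 1. Construct $G$.
> 2. Keep the set $\Gamma_*$ of pixels having more than $2L\rho N$ pixels within $G$-distance $t_1$.
> 3. Join pixels of $\Gamma_*$ at $G$-distance at most $t_2$. Denote distance in the new graph by $\mathrm{dist}_*$.
> 4. Choose any $o\in\Gamma_*$, and find $o'$ maximizing $\mathrm{dist}_*(o,o')$.
>
> **output:** $r_i=\mathrm{dist}_*(o',i)$ on $\Gamma_*$, and $r_i=0$ elsewhere.

Fig. 1. Recovery of the pilot from the grouping.

**Proposition 3.** *Let the search be global.*

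*(a) With high probability, the polynomial-time algorithm of Fig. 1 returns $\mathbf r$ such that, for some monotone function $F$,*
$$\frac1N\sum_i|u_i-F(r_i)|\lesssim N^{-1/d}.\tag{7}$$

*(b) For any rule assigning a vector $\mathbf r\in\{0,\dots,N\}^N$ to each grouping, with high probability the left side of (7) is $\gtrsim N^{-1/d}$ for every monotone $F$.*

The proof is in Appendix B. The function $F$ may be nondecreasing or nonincreasing. This ambiguity is unavoidable, because $\mathbf u$ and $\mathbf 1-\mathbf u$ have the same frame.

## V. Deblurring with an Oracle Frame

Suppose that the true image satisfies (3) and is used as the pilot, so that $\mathbf y=\mathbf u$. Fix $\sigma>0$ and a finitely supported point spread function $h$ with $\sum h=1$. The matrix $\mathbf A$ may be singular, and the noise is independent of $\mathbf y$. Consider the convex problem
$$\hat{\mathbf y}\in\arg\min\big\{\|\mathbf z-\mathbf A\mathbf v\|_2^2:\ \mathbf v\in[0,1]^N,\ \|\boldsymbol\Phi_\perp\mathbf v\|_1\le Kb\rho N\big\}.\tag{8}$$

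**Proposition 4.** *With high probability, every solution of (8) satisfies*
$$N^{-1}\|\hat{\mathbf y}-\mathbf y\|_2^2\lesssim S^{-1/d}.$$
*For every estimator based on $\mathbf z$ alone, the expected squared error per pixel is at least a positive constant independent of $N$.*

The proof is in Appendix B.

The proposition applies even when $\mathbf y$ consists of independent uniform pixels and has no self-similarity to exploit. A gain obtained with oracle matching therefore need not be attainable by a better matching procedure, since the groups themselves carry the image.

## VI. Discussion

Overlap is responsible for the small size of the model. If only disjoint blocks were grouped, we could apply any Lipschitz map to each block of the pilot. By (2), this would increase the interblock norm by at most a constant factor, and such a map need not act pixel by pixel. With all blocks present, each pixel must agree with several groups at once, and only tone mappings remain.

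The results are asymptotic. The logarithmic exponents are large, and $S^{-1/16}$ decreases slowly, so the bounds give no numerical information for the image sizes tested in [1]. We have not proved (3) for the particular pilot used there, which is itself a deblurred image.

Proposition 1 describes analysis sparsity in the interblock direction. It does not describe synthesis sparsity, nor does it assert that the algorithms of [1], with tuned parameters, produce spectra as small as that of the pilot.

Two questions remain open. Our proof needs three matches per block and does not cover $K=2,3$. We also do not know whether the frame determines the curve $F$ in (7) up to an affine map.

## VII. Conclusions

Under (3) and (4), the interblock part of the BM3D analysis prior selects local tone mappings of the pilot. With global search, the frame encodes the pilot, up to a monotone tone curve, to the accuracy of the block matching itself. In this regime, an estimate with a very sparse interblock spectrum can be little better than the best local tone mapping of the pilot.

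## Appendix A

### A. Counting estimates

By (3) and the chain rule, any $q$ pixels have joint density between $\Lambda^{-q}$ and $\Lambda^q$, conditionally on any set of other pixels.

Let $X_k\in[0,1]$ be revealed in sequence, with conditional means in fixed intervals $[p_k^-,p_k^+]$. With probability at least $1-2\exp(-t)$,
$$\tfrac12\sum p_k^--t\le\sum X_k\le2\sum p_k^++t.\tag{9}$$
This follows from Markov's inequality, since $\exp(x)\le1+2x$ and $\exp(-x)\le1-x/2$ on $[0,1]$. In this appendix we take $t=\ell$. The failure probability $O(N^{-8})$ then permits all the union bounds below, including those over the $O(N)$ dominoes.

For a domino $Q$, write $\Omega=Q_\ell$. A pixel of $\Omega$ is *isolated* if no other pixel of $\Omega$ lies within spatial distance $2b$. Divide $[0,1]^d$ into cubes of side $\rho/b$, which have diameter $\rho$.

**Lemma 1.** *With high probability:*

*(a) Every cell contains $\Theta(S\delta)$ pixels. Hence $|Q|=\Theta(m\ell^{-11})$ and $|Q_k|=O(k^3m)$ for $k\ge1$.*

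*(b) For every tile and every cube, at least $K$ and at most $O(\ell^2)$ indices $j$ of the tile have $\mathbf P_j\mathbf u$ in the cube.*

*(c) Every $\Omega$ has $O(\ell^4m\rho)$ pixels that are not isolated.*

*Proof.* Part (a) is immediate from (9).

For (b), split the blocks indexed by a tile into $O(1)$ families of disjoint blocks. At least one family has $\Theta(S)$ members. A block lies in a given cube with conditional probability $\Theta(\rho^d)=\Theta(\ell^2/S)$. Apply (9) to each family.

For (c), the spatial part of $\Omega$ contains $O(\ell^2S)$ pairs of positions at distance at most $2b$. Split them into $O(1)$ families of disjoint pairs. Both intensities of a pair fall in the range of $\Omega$ with conditional probability $O(\ell^2\rho^2)$. Apply (9), noting that $m\rho\ge\ell^2$. ∎

By (b), all blocks of $J_j$ are within $\rho$ of $\mathbf P_j\mathbf u$. Thus the neighbors in $G$ of a pixel of $Q_k$ lie in $Q_{k+1}$. Also, among the blocks indexed by a set of diameter $O(R)$, only $O(\ell^2)$ are within $2\rho$ of any given vector. In particular, each block belongs to $O(\ell^2)$ groups, and $G$ has maximum degree $O(\ell^2)$.

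Define the two *corner blocks* of a pixel $i$ by
$$p^+(i)=\mathbf P_i\mathbf u,\qquad p^-(i)=\mathbf P_{i-(b-1,b-1)}\mathbf u .$$
Let $\xi^\pm(i)\in[0,1]^{d-1}$ consist of their entries other than $u_i$. If $i$ is isolated, these two vectors occupy disjoint sets of pixels outside $\Omega$. They meet no corner block of another pixel of $\Omega$.

Fix $Q$, and let $I$ be the intensity range of $\Omega$. It is a union of bins, and $\Lambda|I|\le1/2$. In the next two lemmas we condition on the pixel set $\Omega$ and on its intensities. This determines the isolated pixels and the counts within $\Omega$, which we may assume obey (a) and (c).

After this conditioning, any $q$ of the remaining pixels, given any others, have density
$$\text{at most }(2\Lambda)^q\text{ everywhere},\qquad\text{at least }\Lambda^{-q}\text{ on }([0,1]\setminus I)^q.\tag{10}$$
We use Lemma 1(b) only in deterministic deductions and never condition on it.

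### B. Expansion of small sets

For each sign, take the two best matches of $p^\pm(i)$ and their corresponding corners. These pixels are the *leading neighbors* of $i$. A pixel of a set $D$ is *enclosed* in $D$ if all its leading neighbors lie in $D$. Let $\nu(D)$ count the pixels of $D\cap Q_{\ell-1}$ that are not enclosed, and put $s=m\ell^{-36}$.

**Lemma 2.** *With high probability, for every $Q$ and every $D\subset\Omega$ with $|D|\le s$,*
$$|D\cap Q|\le8\nu(D)+\ell^7m\rho.$$

*Proof.* Consider a set of $q$ isolated pixels, $\ell\le q\le s$, at least $7q/8$ of which are enclosed in it. For each sign, join those of its pixels whose vectors $\xi^\pm$ are within $\rho$. Every enclosed pixel lies in a component of size at least three. Spanning forests of the two graphs therefore have at least $2\cdot\frac23\cdot\frac{7q}8=\frac{7q}6$ edges in total. Keep exactly $k=\lceil7q/6\rceil$ of them.

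There are at most $4^qq^k$ pairs of rooted forests with $k$ edges in total: choose which of the $2q$ vertices have parents, and then choose the parents. Fix such a pair and reveal every vector $\xi^\pm$ after its parent. By (10), all its edges have length at most $\rho$ with probability at most $(4\Lambda\rho)^{(d-1)k}$.

Since $q\rho^{d-1}\le2\ell^2q/m=o(1)$, the probability that a set as above exists is at most
$$\Big(\frac{3|\Omega|}{q}\Big)^q4^q\big[O(\ell^2q/m)\big]^{7q/6}\le\big[O(\ell^{16/3})(q/m)^{1/6}\big]^q\le4^{-q}.$$
The sum over $q\ge\ell$ is $O(N^{-8})$. Assume from now on that no such set exists.

Let $D\subset\Omega$ have size at most $s$. Only $O(\ell^6m\rho)$ pixels of $\Omega$ are nonisolated or have a nonisolated neighbor. Applying the preceding conclusion to the isolated part of $D$, we find that at most $\frac78|D|+O(\ell^6m\rho)$ pixels are enclosed in $D$.

A pixel of $D\cap Q_{k-1}$ that is enclosed in $D$ is also enclosed in $D\cap Q_k$. Hence, for $1\le k\le\ell$,
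$$|D\cap Q_{k-1}|\le\nu(D)+\tfrac78|D\cap Q_k|+O(\ell^6m\rho).$$
Iterate this inequality and use $(7/8)^\ell N\le1$. ∎

### C. Absence of balanced sparse cuts

Put
$$\theta=\ell^{-22d-160},\qquad\zeta=\lceil\theta m\ell^{-66}\rceil,\qquad\beta=\theta\zeta\ell^{-60}.$$
Then $m\lesssim\beta$, and $\beta\ge\ell^5$ by (4).

**Lemma 3.** *With high probability, for every $Q$, any set $U$ that cuts at most $\beta$ edges of $G$ within $\Omega$ satisfies*
$$\min\{|Q\cap U|,|Q\setminus U|\}\le\ell^{-40}|Q|.$$

*Proof.* We decompose the graph without looking at the surroundings of a few pixels, and then show that these pixels connect the pieces.

*Step 1: an auxiliary graph.* Let $Z$ consist of the first $\zeta$ isolated pixels of $Q$ in a fixed order, and call them *spares*. Let $\mathcal F$ be the information obtained by revealing the whole pilot except the vectors $\xi^\pm(w)$, $w\in Z$. It determines all corner blocks of $\Omega\setminus Z$.

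Define a graph $G_0$ on $\Omega\setminus Z$ as follows. For each $i\in Q_{\ell-1}\setminus Z$ and each sign, consider the other pixels $k\in\Omega\setminus Z$ with
$$|k-i|\le R,\qquad\|p^\pm(k)-p^\pm(i)\|_2\le\rho .$$
Join $i$ to the two best of them, or to all of them if there are fewer. The graph $G_0$ is determined by $\mathcal F$. It joins $i$ to each leading neighbor that is not a spare.

*Step 2: decomposition.* Start with the vertex set of $G_0$. Whenever a part can be split into $X,X'$ with fewer than $\ell^{-56}\min(|X|,|X'|)$ edges between them, split it, following a fixed rule. Call the final parts *pieces*.

Charge the edges of each split to its smaller side. A vertex is on the smaller side at most $\log_2N$ times, so $O(m\ell^{-52})$ edges join different pieces.

Pack the pieces of size at most $s/2$ into $O(\ell^{39})$ sets $D$ of size at most $s$. A pixel counted by $\nu(D)$ is adjacent in $G$ to a spare or lies on an edge between pieces. Thus $\sum_D\nu(D)=O(\ell^2\zeta+m\ell^{-52})$. By Lemma 2 and (4), these pieces contain $O(m\ell^{-52})=O(\ell^{-41}|Q|)$ pixels of $Q$. The other pieces, which we call *large*, number $O(\ell^{39})$.

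*Step 3: pixels with well-separated blocks.* Call $i\in Q\setminus Z$ *usable* if it is isolated and, for both signs, no other pixel of $Q_1\setminus Z$ has its corner block within $4b\delta$ of $p^\pm(i)$. This property is determined by $\mathcal F$.

Any such competing pixel belongs to the set $Q'$ of pixels of $Q_1$ whose intensity is within $4b\delta$ of the range of $Q$. We have $|Q'|=O(S\delta)$. Fix a sign and reveal the corner blocks of the isolated pixels of $Q'$ in order. Call a pixel *late* if its block is within $4b\delta$ of an earlier one. By (10), this has conditional probability
$$O(S\delta^d)=O(\ell^{2-11d})=O(\ell^{-42}).$$
By (9), with high probability there are $O(\ell^{-42}|Q|)$ late pixels.

The remaining isolated pixels of $Q'$ have blocks more than $4b\delta$ apart. At most $3^d$ of these blocks are within $4b\delta$ of the block of any one late or nonisolated pixel. Together with Lemma 1(c), this shows that $O(\ell^{-42}|Q|)$ pixels of $Q$ are not usable.

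Call a large piece *heavy* if it contains at least $\ell^{-80}|Q|$ usable pixels. By Step 2 and the last estimate,
$$\text{all but }O(\ell^{-41}|Q|)\text{ pixels of }Q\text{ lie in heavy pieces.}\tag{11}$$

*Step 4: bridges.* Condition on $\mathcal F$, which determines the heavy pieces. Divide $[0,1]^{d-1}$ into products of bins. If two pixels of $Q$ have $\xi^+$ in the same product, their blocks $p^+$ are within $\delta\sqrt{d+3}\le2b\delta$. The same holds for the other sign. Distinct usable pixels therefore occupy distinct products. These products lie in $([0,1]\setminus I)^{d-1}$, because usable pixels are isolated.

For heavy pieces $X,X'$, call a spare $w$ a *bridge* if $\xi^+(w)$ shares a product with $\xi^+(i)$ for a usable $i\in X$, and $\xi^-(w)$ shares one with $\xi^-(i')$ for a usable $i'\in X'$. Given the earlier spares, this has probability at least
$$\big(\Lambda^{1-d}\ell^{-80}|Q|\delta^{d-1}\big)^2\ge\theta .$$
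By (9), with high probability each of the $O(\ell^{78})$ pairs of heavy pieces has at least $\theta\zeta/3=\ell^{60}\beta/3$ bridges.

*Step 5: comparison with $G$.* A spare *clashes* if, for some sign, its corner block is within $2\rho$ of that of another spare. By (9) and (10), with high probability $O(\ell^2\zeta^2/m+\ell)$ spares clash with an earlier one. By Lemma 1(b), $O(\ell^4\zeta^2/m+\ell^3)$ spares clash in total.

Consider an edge of $G_0$ chosen by $i$. Every better candidate in the actual matching has its block within $\rho$ of the block of $i$, so its corner lies in $\Omega$. At most one such corner is not a spare. Since $K-1\ge3$, the edge belongs to $G$ unless two spares are better candidates. These two spares then clash. Each clashing spare affects $O(\ell^2)$ pixels $i$, so the number of edges of $G_0$ missing from $G$ is
$$O(\ell^6\zeta^2/m+\ell^5)=O(\beta).$$

Now let $w$ be a bridge that does not clash, with $i,i'$ as in Step 4. The pixel $i$ lies in the window of $w$. Any candidate for $p^+(w)$ at least as good as $i$ lies in $Q_1\setminus Z$ and has its block within $4b\delta$ of $p^+(i)$. Since $i$ is usable, that candidate is $i$. Hence $w$ is adjacent to $i$ in $G$, and likewise to $i'$.

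*Step 6: conclusion.* Color the pixels by membership in $U$. By Step 5, $U$ cuts $O(\beta)$ edges of $G_0$. Since no piece admits a further split, $O(\ell^{56}\beta)$ pixels differ from the majority color of their piece.

Suppose that two heavy pieces have different majority colors. Every bridge between them then clashes, lies on a cut edge within $\Omega$, or is adjacent to a minority pixel. This accounts for only $O(\ell^{58}\beta)$ bridges, contradicting Step 4.

All heavy pieces thus have the same majority color. By (11), the other color occupies $O(\ell^{-41}|Q|+\ell^{56}\beta)\le\ell^{-40}|Q|$ pixels of $Q$. ∎

### D. Proof of Proposition 2

If $\partial_Q(U)>\beta$, then (6) follows from $|Q|\lesssim\beta$.

Otherwise, consider the dominoes formed by cells that meet the box $\Omega$. Their enlarged boxes lie in $Q_{3\ell}$, so Lemma 3 applies to all of them. Cell sizes are comparable. Hence each of these cells has minority fraction $O(\ell^{-40})$, and adjacent cells have the same majority color.

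These cells form a connected family. Consequently, either $U$ or its complement meets $\Omega$ in a set $D$ of size $O(m\ell^{-37})\le s$. Since $\nu(D)\le\partial_Q(U)$, Lemma 2 gives (6). ∎

## Appendix B

### A. Proof of Proposition 1

Let $\mu_Q$ be a median of $\mathbf v$ on $Q$. Apply (6) to $U=\{i:v_i>t\}$ and integrate over $t\in[0,1]$. This gives
$$\sum_{i\in Q}|v_i-\mu_Q|\lesssim\sum_{\text{edges }\{i,k\}\subset Q_{3\ell}}|v_i-v_k|+m\rho .$$
There are $\lesssim N/m$ dominoes, and each edge is counted for $\lesssim1$ of them. By (2),
$$\sum_Q\sum_{i\in Q}|v_i-\mu_Q|\lesssim\|\boldsymbol\Phi_\perp\mathbf v\|_1+\rho N.\tag{12}$$
Let $f(C)$ be a median of $\mathbf v$ on the cell $C$. For $C\subset Q$,
$$\sum_{i\in C}|v_i-f(C)|\le\sum_{i\in C}|v_i-\mu_Q|,\qquad|C|\,|f(C)-\mu_Q|\le2\sum_{i\in C}|v_i-\mu_Q|.$$
Since $m\lesssim|C|$, (12) bounds both terms of $E(\mathbf v)$. This proves the right inequality of (5).

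For the left inequality, take any table $f$. Each pixel occurs $O(\ell^2)$ times in (2), so
$$\|\boldsymbol\Phi_\perp(\mathbf v-f[\mathbf u])\|_1\lesssim\|\mathbf v-f[\mathbf u]\|_1.$$
Every pair of pixels compared in (2) differs by at most $R$ in position and $\rho$ in pilot intensity. Join their cells by a shortest chain of adjacent cells. The difference of $f[\mathbf u]$ on the pair is at most the sum of the jumps of $f$ along this chain.

A given jump is used only by pixels within $O(R)$ and $O(\rho)$ of it. There are $O(m)$ such pixels, each occurring in $d$ reference blocks. Hence
$$\|\boldsymbol\Phi_\perp f[\mathbf u]\|_1=O(m)\sum_{C,C'\text{ adjacent}}|f(C)-f(C')|,$$
and the triangle inequality completes (5).

Finally, each group of the pilot has fewer than $Kd$ interblock coefficients, with total energy at most $K\rho^2$. Their $l_1$-norm is at most $Kb\rho$. ∎

### B. Proof of Proposition 3

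(a) We first find a large set of small diameter in each domino. Let $\kappa$ be a negative power of $\ell$. In the graph induced on $Q_{3\ell}$, grow a ball until the number of edges leaving it is at most $\kappa$ times its size. Remove the ball and repeat. Before stopping, each step multiplies the size by at least $1+\kappa\ell^{-3}$, so all radii are $\lesssim1$. At most $\kappa|Q_{3\ell}|$ edges join different balls.

Choose $\kappa$ so small that the bound in (6) is at most $|Q|/\ell$ for every union of balls. Adding the balls one at a time shows that one of them meets $Q$ in a set $\Gamma_Q$ of size at least $(1-2/\ell)|Q|$. The sets $\Gamma_Q$ have $G$-diameter $\lesssim1$, and they intersect whenever their dominoes share a cell. Put $\Gamma=\bigcup_Q\Gamma_Q$.

Let $x_t$ count the pixels at distance greater than $t$ from $\Gamma$. Apply (6) to this set of pixels and sum over $Q$. For a suitable power $L$ of $\ell$,
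$$x_t\le L(x_t-x_{t+1}+\rho N).$$
Equivalently, $x_{t+1}-L\rho N\le(1-1/L)(x_t-L\rho N)$. Hence $x_{t_0}\le2L\rho N$ for $t_0=L\ell$.

Any $L\ell^{12}$ consecutive cells contain more than $2L\rho N$ pixels of $\Gamma$, and these pixels form a set of diameter $\lesssim1$. We can therefore choose $t_1\lesssim1$ so that $\Gamma_*$ contains all pixels within $t_0$ of $\Gamma$. In particular, $\Gamma_*$ omits at most $2L\rho N$ pixels. Conversely, a ball with more than $x_{t_0}$ pixels comes within $t_0$ of $\Gamma$. Thus every pixel of $\Gamma_*$ is within $t_0+t_1$ of $\Gamma$.

Take $t_2\lesssim1$ larger than $t_0+t_1$ and than the diameter bound for the sets $\Gamma_Q$. Put $\alpha=t_2\rho$. An edge of the new graph changes the intensity by at most $\alpha$, and the sets $\Gamma_Q$ provide paths in it. Therefore, for some $M\lesssim1$ and all $i,k\in\Gamma_*$,
$$|u_i-u_k|/\alpha\le\mathrm{dist}_*(i,k)\le M\big(1+|u_i-u_k|/\alpha\big).\tag{13}$$

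Suppose that $o,i,k\in\Gamma_*$ and $u_o\le u_i\le u_k$. A shortest path from $o$ to $k$ contains a pixel whose intensity is within $\alpha$ of $u_i$. Applying (13) at that pixel gives
$$\mathrm{dist}_*(o,k)-\mathrm{dist}_*(o,i)\ge(u_k-u_i)/\alpha-2M-1.\tag{14}$$
The symmetric statement holds below $u_o$. Consequently, $u_{o'}$ is within $\alpha_1=(2M+1)\alpha$ of the minimum or the maximum of $\mathbf u$ on $\Gamma_*$. By symmetry, assume it is the minimum.

Put $\alpha_2=\alpha_1+M(2M+2)\alpha\lesssim\rho$. We claim that $u_k-u_i>\alpha_2$ implies $r_k>r_i$ on $\Gamma_*$. If $u_i\ge u_{o'}$, this follows from (14) with $o'$ in place of $o$. Otherwise, (13) gives $r_i\le M(2M+2)<r_k$.

The nondecreasing function $F(t)=\max\{u_k:k\in\Gamma_*,\ r_k\le t\}$ thus satisfies $0\le F(r_i)-u_i\le\alpha_2$ on $\Gamma_*$. The omitted pixels add at most $2L\rho$ to the mean error. Since $\rho\lesssim N^{-1/d}$, (7) follows.

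(b) There are $(b/\rho)^N$ quantizations of $\mathbf u$ with step $\rho/b$. Given one that satisfies Lemma 1(b), each match has $O(\ell^2)$ possible positions. With high probability, the grouping therefore belongs to a fixed list of at most $[O(\ell^{2K-2})/\rho]^N$ groupings.

Clip $F$ to $[0,1]$ and round it to multiples of $1/N$. This increases the total error by at most $1$ and leaves at most $4^{N+1}$ monotone functions on $\{0,\dots,N\}$.

Put $x=\rho\ell^{-2K}$. An $l_1$-ball of radius $xN+1\le2xN$ has volume at most $(4xN)^N/N!\le(11x)^N$, and the density of $\mathbf u$ is at most $\Lambda^N$. The probability that some listed grouping and some $F$ give mean error at most $x$ is therefore at most $[O(\ell^{-2})]^N$. Since $x\gtrsim N^{-1/d}$, the claim follows. ∎

### C. Proof of Proposition 4

Put $t=\rho N$. By Proposition 1,
$$\hat{\mathbf y}=f[\mathbf u]+\mathbf e,\qquad\|\mathbf e\|_2^2\le\|\mathbf e\|_1\lesssim t,$$
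where the entries of $f$ may be taken to be multiples of $1/N$. There are at most $\exp(t)$ such tables, because there are $O(\ell^{11}N/m)$ cells and $m\rho\ge\rho^{-2}$.

Fix one table, and put $\mathbf g=f[\mathbf u]-\mathbf u$. On a tile $B$ we have $g_i=g_B(u_i)$ for a fixed function with $|g_B|\le1$. Let $\gamma=\sum_B|B|\int_0^1g_B^2$. By (9) with parameter $2t$, we have $\|\mathbf g\|_2^2=O(\gamma+t)$.

Each tile $B$ contains $\Theta(|B|)$ disjoint sets of the form $i-\operatorname{supp}h$. For each of them, (3) bounds the conditional mean of $(\mathbf A\mathbf g)_i^2$ from below by a constant times its mean for independent uniform pixels. The latter equals
$$\Big(\int g_B\Big)^2+\|h\|_2^2\Big[\int g_B^2-\Big(\int g_B\Big)^2\Big]\ge\min(1,\|h\|_2^2)\int g_B^2 .$$
The variables $(\mathbf A\mathbf g)_i^2$ are bounded by $\|h\|_1^2$. So (9), again with parameter $2t$, gives $\gamma=O(\|\mathbf A\mathbf g\|_2^2+t)$.

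Combine these estimates with the Gaussian tail bound conditional on $\mathbf u$. We obtain
$$\|\mathbf g\|_2^2=O(\|\mathbf A\mathbf g\|_2^2+t),\qquad\langle\boldsymbol\varepsilon,\mathbf A\mathbf g\rangle\le2\sqrt t\,\|\mathbf A\mathbf g\|_2,\tag{15}$$
with failure probability $O(\exp(-2t))$. With high probability, (15) holds for all the tables at once, and $\|\mathbf A^T\boldsymbol\varepsilon\|_\infty\le\ell$.

The image $\mathbf u=\mathbf y$ is feasible in (8). Comparing objective values gives
$$\|\mathbf A(\mathbf g+\mathbf e)\|_2^2\le2\sigma\langle\boldsymbol\varepsilon,\mathbf A(\mathbf g+\mathbf e)\rangle\le4\sigma\sqrt t\,\|\mathbf A\mathbf g\|_2+2\sigma\ell\|\mathbf e\|_1 .$$
Since $\|\mathbf A\mathbf e\|_2^2\lesssim t$, it follows that $\|\mathbf A\mathbf g\|_2^2\lesssim t$. Then (15) yields $\|\hat{\mathbf y}-\mathbf y\|_2^2=\|\mathbf g+\mathbf e\|_2^2\lesssim\rho N$.

For the lower bound, reveal all true pixels except $y_i$. The observation then reduces to $y_i$ plus Gaussian noise of variance $\sigma^2/\|h\|_2^2$. By (3), the risk of any estimate of $y_i$ is at least $\Lambda^{-1}$ times the Bayes risk of this scalar problem under the uniform prior. That risk is a positive constant. ∎
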